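# SEGMENT BACKTRACKING CAN REPLACE CONTINUATION IN SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** To minimize $\frac12\|Ax-b\|^2+\mu h(x)$, the spectral gradient framework of Cheng, Chen and Li backtracks along the segment from the iterate to its shrinkage point. SpaRSA backtracks along the arc of shrinkage points. We show that for small $\mu$ this difference can be worth an exponential factor. Fix $A$ and $b$ with $\|A\|\le1$, start from a point with objective value $O(\mu)$, and set both the curvature parameter and the backtracking factor equal to $\mu$. Then the segment method reaches any fixed relative accuracy within $O(\mu^{-1/2})$ iterations if $h$ is a norm, and within $O(\log(1/\mu))$ iterations if $h$ is the $\ell_1$ norm. On explicit $\ell_2$–$\ell_1$ problems of dimension $O(\mu^{-1/2})$, from an explicit starting point, the segment method still needs only $O(\log(1/\mu))$ iterations. On these problems every arc method that stays in the initial level set needs $\Omega(\mu^{-1/3})$ iterations, and every monotone one needs $\Omega(\mu^{-1/2})$, whatever its steplengths.

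*2020 Mathematics Subject Classification.* 90C25, 90C06, 65Y20.

*Key words and phrases.* Iterative shrinkage, line search, continuation, $\ell_1$ regularization, iteration complexity.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\mu h(x),\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ is nonzero, $\mu>0$ and $h$ is a norm. The main examples are the $\ell_1$ norm and the group-separable norm. We scale the problem so that $\|A\|\le1$. We also assume that $b$ lies in the range of $A$, since projecting $b$ onto that range changes $\phi$ only by a constant.

Shrinkage methods are built on the point

$$u(x,\lambda)=\arg\min_u\Big\{\nabla f(x)^T(u-x)+\frac\lambda2\|u-x\|^2+\mu h(u)\Big\}. \tag{1.2}$$

If this point fails a descent test, there are two ways to retreat. SpaRSA [18, 9] increases $\lambda$, and so searches along the *arc* $\lambda\mapsto u(x,\lambda)$. Tseng and Yun [17] keep $\lambda$ and search along the *segment* from $x$ to $u(x,\lambda)$. For projected gradients both searches appear in [4]. Cheng, Chen and Li [7] combined the segment search with a nonmonotone test, in a framework that allows any $\lambda_k$ from a safeguard interval and any backtracking factor $\rho$. They proved the same types of rate that [9] gives for SpaRSA.

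The difficult regime for all these methods is that of small $\mu$ [13, 18]. For $b\ne0$ the optimal value $\phi^*$ is of order $\mu$, so a meaningful target is $\phi(x)-\phi^*\le\eta\mu$ with $\eta$ fixed. The $O(1/k)$ estimates of [7, 9] then guarantee nothing better than order $1/\mu$ iterations. Silver steplengths [5] give about $\mu^{-0.79}$, and FISTA [2] gives $\mu^{-1/2}$. The linear rates obtained from error bounds [6] also deteriorate as $\mu\to0$. The usual remedies are continuation in $\mu$ [10, 18, 19], for which [19] proves a logarithmic bound under a restricted eigenvalue condition, and dual methods such as the linearized Bregman iteration [12, 15, 20].

The experiments in [7] take $\mu$ as small as $5\times10^{-5}$, and the algorithm there has no continuation loop. This suggests a question that, to our knowledge, has not been asked: *can the search along the segment do the work of continuation, and can the search along the arc do the same?*

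We answer it by running the framework of [7] with $\lambda_k=\mu$ and $\rho=\mu$. The starting point is assumed to satisfy $\phi(x_0)=O(\mu)$, which $O(\log(1/\mu))$ ordinary shrinkage steps can arrange.

1. For any norm and any fixed memory length, some iterate attains a fixed relative accuracy within $O(\mu^{-1/2})$ iterations (Theorem 3.1). This is the order of FISTA, reached without momentum.
2. For the $\ell_1$ norm the bound improves to $O(\log(1/\mu))$ (Theorem 4.1). If the monotone method is alternated with ordinary shrinkage steps, it attains the error $\epsilon$ within $O(\log^2(1/\mu)+\log(1/\epsilon))$ iterations (Corollary 4.1). No condition on $A$ or on sparsity is needed, but the constants depend on $A$ and $b$.
3. On an explicit family with $m$ orthonormal rows and an explicit starting point, the monotone segment method needs $O(\log(m/\mu))$ iterations. Every arc method that stays in the initial level set needs $\Omega(\min\{m,\mu^{-1/3}\})$, and every monotone one needs $\Omega(\min\{m,\mu^{-1/2}\})$ (Theorems 5.1 and 5.2).

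The lower bounds cover all steplength rules, including that of Barzilai and Borwein. The upper bounds concern our parameter choice, not the Barzilai–Borwein choice tested in [7].

The reason for the gap is that a strongly damped step along the segment is a dual ascent step for the proximal point subproblem. The line search test then acts as the stopping rule of that inner iteration. Related dual interpretations are known for conditional gradient methods [1] and for the linearized Bregman iteration [20], whose linear convergence is proved in [12]. The idea of preparing a long step by many short ones occurs in [8, 15]. Our proofs use the forward–backward envelope of [16], adapt the small-gradient estimate discussed in [14] to a moving center, and use Hoffman's bound in the manner of [6].

Section 2 states the method and its basic properties. Section 3 treats general norms and Section 4 the $\ell_1$ norm. Section 5 compares the two searches.

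Throughout, $\|\cdot\|$ is the Euclidean norm and $\sigma\in(0,1]$ is the smallest positive singular value of $A$. We assume $0<\mu\le\frac12$ and $\|x\|\le h(x)\le G\|x\|$, which any norm satisfies after rescaling. For the $\ell_1$ norm, $G=\sqrt n$. We write $r(x)=\phi(x)-\phi^*$, and $D(x)$ for the distance from $x$ to the solution set. The letters $C$ and $c$ denote positive constants, independent of $\mu$, that may change from line to line.

## 2. Motivation and properties

Given $x$ and $\lambda>0$, put

$$u=u(x,\lambda),\quad d=u-x,\quad y=b-Ax,\quad q=Ad,\quad \Delta=-y^Tq+\mu\big(h(u)-h(x)\big).$$

The same letters with a subscript or a prime refer to the corresponding point. The optimality condition for (1.2) is

$$\lambda d=A^Ty-\mu v,\qquad v\in\partial h(u),\quad\|v\|\le G. \tag{2.1}$$

Since $h(u)-h(x)\le v^Td$ and $f$ is quadratic, we have

$$\Delta\le-\lambda\|d\|^2,\qquad \phi(x+\alpha d)\le\phi(x)+\alpha\Delta+\frac{\alpha^2}{2}\|q\|^2\quad(0\le\alpha\le1). \tag{2.2}$$

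The last inequality is an equality for $\alpha=1$.

The first lemma collects standard facts; compare [3, 17].

**Lemma 2.1.** *Let $\delta\in(0,\frac12]$.*

(i) *If $\lambda\le1$, then $\phi(x+\lambda d)\le\phi(x)+\delta\lambda\Delta$.*

(ii) *If $\|q\|^2\le|\Delta|$, then $\phi(u)\le\phi(x)+\delta\Delta$.*

(iii) *Every solution $x^*$ satisfies $\lambda d^T(u-x^*)\le|\Delta|-r(x)$. If $r(x)>0$, then*

$$|\Delta|\ge\min\Big\{\frac{r(x)}2,\ \frac{r(x)^2}{4\lambda D(x)^2}\Big\}. \tag{2.3}$$

*Proof.* Parts (i) and (ii) follow from (2.2) and $\lambda\|q\|^2\le\lambda\|d\|^2\le|\Delta|$. By (2.1) and convexity,

$$\lambda d^T(u-x^*)\le-\nabla f(x)^Td-f(x)+f(x^*)-\mu h(u)+\mu h(x^*)=|\Delta|-r(x).$$

Choosing $x^*$ nearest to $x$ gives

$$r(x)\le|\Delta|+\lambda\|d\|D(x)\le|\Delta|+D(x)\sqrt{\lambda|\Delta|}.$$

One of the last two terms is at least $r(x)/2$, which proves (2.3). □

We now state the method. As in [7], let $\phi_k^{\max}=\max\{\phi(x_{k-j}):0\le j\le\min(k,M-1)\}$.

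**Algorithm 2.1.**

**Step 0.** Choose $x_0$, an integer $M\ge1$ and $\delta\in(0,\frac12]$. Set $k:=0$.

**Step 1.** Compute $d_k=u(x_k,\mu)-x_k$.

**Step 2.** If $\phi(x_k+d_k)\le\phi_k^{\max}+\delta\Delta_k$, set $\alpha_k=1$ (a *unit step*). Otherwise set $\alpha_k=\mu$ (a *damped step*).

**Step 3.** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

**Remark.**

(1) By Lemma 2.1(i), a damped step always passes the line search test and never increases $\phi$. Hence this is exactly Algorithm 2.1 of [7] with $\lambda_k=\rho=\mu$. An iteration costs one product with $A$, one with $A^T$ and one shrinkage.

(2) The proximal point subproblem $\min_u\{\phi(u)+\frac\mu2\|u-x\|^2\}$ has the dual function

$$g_x(z)=\min_u\Big\{z^T(b-Au)-\tfrac12\|z\|^2+\mu h(u)+\tfrac\mu2\|u-x\|^2\Big\}.$$

At $z=y$ the minimizer is $u(x,\mu)$, and $\nabla g_x(y)=-q$. A damped step therefore changes the residual to $y+\mu\nabla g_x(y)$. This is gradient ascent on the dual, during which the center $x$ moves only by $\mu d$. By Lemma 2.1(ii), the unit step is accepted once the dual gradient is small.

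Unless stated otherwise, $\lambda=\mu$ from now on. We call $\{x_j\}$ a *damped sequence* if $x_{j+1}=x_j+\mu d_j$ for every $j$. By (2.1), such a sequence satisfies

$$x_{j+1}=x_j+A^Ty_j-\mu v_j,\qquad\|v_j\|\le G. \tag{2.4}$$

Ordinary shrinkage steps, with $\lambda=\alpha=1$, also have this form. Put $K=2G/\sigma^2$.

**Lemma 2.2.** *If (2.4) holds, then*

$$\|y_j\|\le(1-\sigma^2)^j\|y_0\|+\mu G/\sigma^2 .$$

*In particular, $\|y_j\|\le K\mu$ for all $j\ge j_0:=\lceil\sigma^{-2}\log(1+\|y_0\|/\mu)\rceil$. For a damped sequence we also have $\|d_j\|\le2K$ for these $j$.*

*Proof.* We have $y_{j+1}=(I-AA^T)y_j+\mu Av_j$, and $y_j$ lies in the range of $A$. This gives the first estimate. The second follows because $G/\sigma^2\ge1$, and the third because $d_j=A^Ty_j/\mu-v_j$. □

To control $q_j$ we use the envelope $\Phi(x)=\min_uQ_x(u)$, where

$$Q_x(u)=\phi(u)-\tfrac12\|A(u-x)\|^2+\tfrac\mu2\|u-x\|^2 .$$

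Up to the constant $f(x)$, the function $Q_x$ is the objective in (1.2).

**Lemma 2.3.** *For all $x$ and $x'=x+\xi$,*

$$\Phi(x')-\Phi(x)\ge(A\xi)^Tq'+\tfrac12\|A\xi\|^2-\mu\,\xi^Td+\tfrac\mu2\|d'-d\|^2. \tag{2.5}$$

*Proof.* The function $Q_x$ is $\mu$-strongly convex, so $\Phi(x)\le Q_x(u')-\frac\mu2\|u'-u\|^2$. Also $\Phi(x')=Q_{x'}(u')$. Since $u'-x=\xi+d'$ and $u'-u=\xi+d'-d$, we obtain

$$\Phi(x')-\Phi(x)\ge\tfrac12\|A\xi+q'\|^2-\tfrac12\|q'\|^2+\tfrac\mu2\big(\|d'\|^2-\|\xi+d'\|^2+\|\xi+d'-d\|^2\big).$$

Expanding the squares gives (2.5). □

**Lemma 2.4.** *Every damped sequence satisfies*

$$\|q_{j+1}\|^2\le\|q_j\|^2-\tfrac12\|d_{j+1}-d_j\|^2+2\mu^2\|d_j\|^2, \tag{2.6}$$

*and, for every $N\ge1$,*

$$\sum_{j=1}^{N}j\|q_j\|^2+\sum_{j=1}^{N-1}j\|q_j\|^2\le\frac{\|y_0-y_N\|^2}{\mu^2}+\mu^2\sum_{j=0}^{N-1}(j+1)^2\|d_j\|^2. \tag{2.7}$$

*Proof.* Put $e=d_{j+1}-d_j$. Add (2.5) for the pairs $(x_j,x_{j+1})$ and $(x_{j+1},x_j)$, discard the nonnegative terms $\frac12\|A\xi\|^2$, and divide by $\mu$. This gives

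$$q_j^TAe+\mu d_j^Te+\|e\|^2\le0 .$$

Since $\|Ae\|\le\|e\|$, it follows that $\|q_{j+1}\|^2\le\|q_j\|^2-\|e\|^2-2\mu d_j^Te$. Young's inequality yields (2.6).

Write $\Phi_j=\Phi(x_j)$. Applying (2.5) to $(x_j,x_{j+1})$ and using $\|e\|\ge\|q_{j+1}-q_j\|$, we get

$$\Phi_{j+1}-\Phi_j\ge\tfrac\mu2\big(\|q_j\|^2+\|q_{j+1}\|^2\big)-\mu^2\|d_j\|^2. \tag{2.8}$$

Next put $p_j=A(x_N-x_j)=y_j-y_N$, so that $p_{j+1}=p_j-\mu q_j$. Applying (2.5) to $(x_N,x_j)$ gives

$$\Phi_N-\Phi_j\le p_j^Tq_j-\mu(x_N-x_j)^Td_N-\tfrac\mu2\|d_j-d_N\|^2, \tag{2.9}$$

where

$$p_j^Tq_j=\frac{\|p_j\|^2-\|p_{j+1}\|^2}{2\mu}+\frac\mu2\|q_j\|^2 .$$

In the rest of the proof, all sums run over $0\le j\le N-1$. We have

$$\sum(\Phi_N-\Phi_j)=\sum(j+1)(\Phi_{j+1}-\Phi_j),\qquad\sum(x_N-x_j)=\mu\sum(j+1)d_j .$$

Summing (2.9) and inserting (2.8), we obtain

$$\frac\mu2\sum\big(j\|q_j\|^2+(j+1)\|q_{j+1}\|^2\big)\le\frac{\|p_0\|^2}{2\mu}+\sum\Big[\mu^2(j+1)d_j^T(d_j-d_N)-\frac\mu2\|d_j-d_N\|^2\Big].$$

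Each bracket is at most $\frac12\mu^3(j+1)^2\|d_j\|^2$. Dividing by $\mu/2$ proves (2.7). □

## 3. Convergence analysis

We use the following condition on the starting point.

**Assumption 3.1.** $\phi(x_0)\le B\mu$, where $B\ge1$ is independent of $\mu$.

Any solution of $Ax=b$ qualifies, for example $A^Tb$ when the rows of $A$ are orthonormal. One can also start from an arbitrary fixed point and take $j_0=O(\log(1/\mu))$ ordinary shrinkage steps. By Lemma 2.2 and (2.4), the residual then has norm at most $K\mu$, and the point has moved by at most $\|y_0\|/\sigma^2+j_0K\mu=O(1)$.

The sequence $\phi_k^{\max}$ is nonincreasing. Writing $r_k=r(x_k)$, we therefore have under Assumption 3.1

$$r_k\le B\mu,\qquad\|y_k\|\le\sqrt{2B\mu},\qquad D(x_k)\le2B. \tag{3.1}$$

The last bound holds because $\|x\|\le h(x)\le B$ on the initial level set.

The next lemma turns a bound on runs of damped steps into an iteration bound.

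**Lemma 3.1.** *Let Assumption 3.1 hold. Suppose that $|\Delta_j|\ge\Gamma>0$ for all $j\le k$, and that every $N$ consecutive steps with indices at most $k$ include a unit step. Then*

$$k\le(N+M)\Big(1+\frac{B\mu}{\delta\Gamma}\Big).$$

*Proof.* If step $i$ is a unit step, then $\phi(x_{i+1})\le\phi_i^{\max}-\delta\Gamma$. The same bound holds for all later iterates up to $x_{k+1}$. Indeed, a damped step does not increase $\phi$, and a unit step at $j>i$ ends at a value at most $\phi_j^{\max}-\delta\Gamma\le\phi_i^{\max}-\delta\Gamma$.

Hence $\phi^{\max}_{i+M}\le\phi_i^{\max}-\delta\Gamma$ whenever $i+M\le k+1$. So the reference value falls by $\delta\Gamma$ in every $N+M$ iterations. It starts at no more than $B\mu$ and is nonnegative. □

**Theorem 3.1.** *Let $h$ be a norm and let Assumption 3.1 hold. There is a constant $C$, depending only on $\sigma$, $G$, $B$ and $\delta$, such that for $C\sqrt\mu\le\eta\le1$ Algorithm 2.1 satisfies*

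$$\min_{j\le k}r_j\le\eta\mu\qquad\text{for all }\ k\ge\frac{C}{\eta^2}\Big(M+\frac1{\eta\sqrt\mu}\Big).$$

*Proof.* As long as $r_j>\eta\mu$, (2.3) and (3.1) give

$$|\Delta_j|\ge\Gamma:=\frac{\eta^2\mu}{16B^2}.$$

Consider a run of damped steps during this period. By Lemma 2.2 and (3.1), after at most $C\log(1/\mu)$ steps we have $\|y_j\|\le K\mu$ and $\|d_j\|\le2K$ for the rest of the run.

Relabel the remaining iterates from zero. Suppose that the unit step is rejected at $x_0,\dots,x_N$, where $1\le N\le1/(2\mu)$. By Lemma 2.1(ii) and (2.2),

$$\|q_j\|^2>|\Delta_j|\ge\mu\|d_j\|^2\qquad(0\le j\le N).$$

For $1\le j\le N-1$ this gives

$$\mu^2(j+1)^2\|d_j\|^2\le2\mu Nj\|q_j\|^2\le j\|q_j\|^2 .$$

These terms of (2.7) are absorbed by the second sum on its left side. Therefore

$$\frac{N^2}2\,\Gamma\le\sum_{j=1}^Nj\|q_j\|^2\le4K^2+4K^2\mu^2\le5K^2 .$$

This is impossible for $N=\lceil13KB/(\eta\sqrt\mu)\rceil$. That value of $N$ is at most $1/(2\mu)$ when $\eta\ge C\sqrt\mu$ with $C$ large.

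Thus every $C/(\eta\sqrt\mu)$ consecutive steps include a unit step, and Lemma 3.1 completes the proof. □

## 4. Logarithmic complexity for the $\ell_2$–$\ell_1$ problem

In this section $h=\|\cdot\|_1$.

### 4.1. Linear decay along a damped sequence

For $J\subseteq\{1,\dots,n\}$, let $A_J$ consist of the columns of $A$ indexed by $J$, and let the range of $A_\emptyset$ be $\{0\}$. Define $\theta=\theta(A,b)\in(0,1]$ as the smallest of the following finitely many numbers:

- the positive singular values of the matrices $A_J$;
- the positive distances from $b$ to the ranges of the matrices $A_J$.

If $p=A_Jw-b$ and $\|p\|<\theta$, then $b$ lies in the range of $A_J$, and hence so does $p$. Consequently,

$$p=A_Jw-b,\quad\|p\|<\theta\quad\Longrightarrow\quad\|A_J^Tp\|\ge\theta\|p\|. \tag{4.1}$$

**Lemma 4.1.** *There are constants $C$ and $\mu_0$, depending only on $n$, $\sigma$ and $\theta$, such that for $\mu\le\mu_0$ every damped sequence satisfies*

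$$\|q_j\|\le C\mu\qquad\text{for all }\ j\ge C\log\frac{1+\|y_0\|}{\mu}.$$

*Proof.* By Lemma 2.2, after discarding $j_0$ terms we may assume $\|y_j\|\le K\mu$ and $\|d_j\|\le2K$ for all $j$.

Let $N=\lceil6K/\theta\rceil$, and take $\mu_0$ so small that $\mu_0^2N^3\le1$. The weights on the left of (2.7) add up to $N^2$, so

$$N^2\min_{1\le j\le N}\|q_j\|^2\le4K^2+4K^2\mu^2N^3\le8K^2 .$$

Hence $\|q_j\|\le\theta/2$ for some $j\le N$.

Now consider any index $j$ with $\|q_j\|\le\theta/2$. Drop the subscript $j$ and use a prime for $j+1$. Put $e=d'-d$ and $J=\{i:u_iu_i'>0\}$.

By (2.1), $e=-A^Tq-(v'-v)$. Since $v'_J=v_J$, we get

$$\|A_J^Tq\|\le\|e\|. \tag{4.2}$$

For $i\notin J$ we have $|u_i|\le|u_i'-u_i|$, and $u'-u=e+\mu d$. Put $p=A_Ju_J-b$. Since $q=Au-b+y$,

$$\|p-q\|\le\|y\|+\|u'-u\|\le\|e\|+3K\mu. \tag{4.3}$$

If $\|p\|\ge\theta$, then $\|p-q\|\ge\theta/2\ge\|q\|$. If $\|p\|<\theta$, then (4.1) gives

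$$\theta\|q\|\le\|A_J^Tp\|+\|p-q\|\le\|A_J^Tq\|+2\|p-q\| .$$

In both cases, (4.2) and (4.3) yield $\theta\|q\|\le3\|e\|+6K\mu$. Therefore

$$\tfrac12\|e\|^2\ge\frac{\theta^2}{36}\|q\|^2-2K^2\mu^2 .$$

Substituting this into (2.6), we obtain

$$\|q'\|^2\le\Big(1-\frac{\theta^2}{36}\Big)\|q\|^2+10K^2\mu^2. \tag{4.4}$$

Decrease $\mu_0$ so that $10K^2\mu_0^2\le\theta^4/144$. Then (4.4) preserves the condition $\|q\|\le\theta/2$, so it applies at every later index. After $O(\theta^{-2}\log(1/\mu))$ further steps, it gives $\|q_j\|\le20K\mu/\theta$ for the rest of the sequence. □

### 4.2. Iteration bounds

We use Hoffman's theorem [11]: for every matrix $E$ there is a constant $C$, depending only on $E$, such that

$$\operatorname{dist}\big(x,\{z:Ez\le a\}\big)\le C\,\|(Ex-a)_+\|$$

for all $x$ and all $a$ for which the polyhedron is nonempty.

**Lemma 4.2.** *There is a constant $C$, depending only on $A$, such that for all $x$,*

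$$D(x)\le C\Big(\sqrt{r(x)}+\frac{r(x)}\mu\Big).$$

*Proof.* Let $x^*$ be a solution and put $y^*=b-Ax^*$. Then $A^Ty^*=\mu v^*$ with $v^*\in\partial h(x^*)$, so $\|y^*\|\le\mu G/\sigma$. With $w=A(x-x^*)$ and $s=\|x\|_1-\|x^*\|_1$, we have

$$r(x)=\tfrac12\|w\|^2+\mu\big(s-(v^*)^T(x-x^*)\big). \tag{4.5}$$

Both terms are nonnegative. Hence $\|w\|\le\sqrt{2r(x)}$ and $s\le r(x)/\mu+(G/\sigma)\|w\|$.

The set $\{z:Az=Ax^*,\ \|z\|_1\le\|x^*\|_1\}$ consists of solutions. It is a polyhed whose coefficient matrix has as rows the rows of $\pm A$ and the $2^n$ sign vectors. Hoffman's theorem gives $D(x)\le C(\|w\|+s_+)$. □

**Theorem 4.1.** *Let $h=\|\cdot\|_1$ and let Assumption 3.1 hold. There is a constant $C$, depending only on $A$, $b$, $B$ and $\delta$, such that for $C\mu\le\eta\le1$ Algorithm 2.1 has the following properties.*

(i) *For every $M$, we have $\min_{j\le k}r_j\le\eta\mu$ for all $k\ge C\eta^{-1}\big(M+\log(1/\mu)\big)$.*

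(ii) *For $M=1$, we have $r_k\le\eta\mu$ for all $k\ge C\log(1/\mu)\log(2/\eta)$.*

*Proof.* Taking $C$ large ensures $\mu\le\mu_0$ and $\eta\ge\mu$. Suppose that $r_j>\eta\mu$. Then $r_j>\mu^2$, so Lemma 4.2 gives $D(x_j)\le Cr_j/\mu$. By (2.3) and $r_j\le B\mu$,

$$|\Delta_j|\ge c\,r_j\ge c\,\eta\mu. \tag{4.6}$$

By Lemma 4.1 and (3.1), after $O(\log(1/\mu))$ consecutive damped steps we have $\|q_j\|^2\le C_0\mu^2$ for a constant $C_0$. If $\eta\ge C_0\mu/c$, this is at most $|\Delta_j|$, and Lemma 2.1(ii) forces a unit step.

Thus, until the target is reached, every $O(\log(1/\mu))$ consecutive steps include a unit step. Part (i) follows from Lemma 3.1 with $\Gamma=c\eta\mu$.

If $M=1$, then $r_k$ is nonincreasing. By (4.6), each unit step taken before the target is reached multiplies it by at most $1-\delta c$. Since $r_0\le B\mu$, part (ii) follows. □

Below the level $\mu^2$, ordinary shrinkage steps converge at a rate independent of $\mu$. The following rule combines the two kinds of step and needs no knowledge of the constants.

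**Corollary 4.1.** *Let $h=\|\cdot\|_1$, $M=1$, and let Assumption 3.1 hold. For $l=0,1,2,\dots$, perform $2^l$ iterations of Algorithm 2.1 followed by $2^l$ ordinary shrinkage steps. There is a constant $C$, depending only on $A$, $b$, $B$ and $\delta$, such that for $\mu\le1/C$ and $0<\epsilon<1$,*

$$r_k\le\epsilon\qquad\text{for all }\ k\ge C\big(\log^2(1/\mu)+\log(1/\epsilon)\big).$$

*Proof.* By Lemma 2.1(i) with $\lambda=1$, an ordinary shrinkage step decreases $\phi$ by at least $\delta|\Delta|$. The whole sequence is therefore monotone, and Assumption 3.1 holds at the start of every block.

Apply Theorem 4.1(ii) with $\eta=C_1\mu$, where $C_1$ is the constant of that theorem. Once $2^l\ge C\log^2(1/\mu)$, the first half of round $l$ ends with $r\le C_1\mu^2\le1$.

From then on, Lemma 4.2 gives $D^2\le Cr$. By (2.3) with $\lambda=1$, each ordinary shrinkage step multiplies $r$ by at most $1-c$. If also $2^l\ge C\log(1/\epsilon)$, round $l$ therefore ends with $r\le\epsilon$. Rounds $0,\dots,l$ contain fewer than $2^{l+2}$ iterations. □

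This rule also belongs to the framework of [7], with $\rho=\mu$ and $\lambda_k\in\{\mu,1\}$.

## 5. Comparison with the search along the arc

### 5.1. A test problem

Let $h=\|\cdot\|_1$, $n=2m$ and $\mu\le1/10$. Split $x$ into $m$ blocks of length two, and take

$$A=I_m\otimes\big(\tfrac45,\ \tfrac35\big),\qquad b_i=1+\frac im\quad(1\le i\le m),\qquad x_0=A^Tb-\mu(1,\dots,1)^T. \tag{5.1}$$

The rows of $A$ are orthonormal, as in the compressed sensing tests of [7]. The point $x_0$ is the result of one ordinary shrinkage step from zero.

Block $i$ of the solution $x^*$ is $\big(\frac54(b_i-\frac54\mu),\,0\big)$, and each block of $v^*$ is $(1,\frac34)$. Direct evaluation gives

$$m\mu\le\phi^*\le\tfrac52m\mu,\qquad\phi(x_0)\le3m\mu,\qquad\|x_0-x^*\|^2\le25m. \tag{5.2}$$

We call a point $x$ *accurate* if $r(x)\le\phi^*/300$.

### 5.2. A lower bound for all steplength rules

**Theorem 5.1.** *For problem (5.1), let $x_{k+1}=u(x_k,1/t_k)$ with arbitrary $t_k>0$, and suppose that $x_N$ is accurate. There is an absolute constant $c>0$ such that:*

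(i) *if $\phi(x_k)\le\phi(x_0)$ for all $k\le N$, then $N\ge c\min\{m,\mu^{-1/3}\}$;*

(ii) *if $\phi(x_{k+1})\le\phi(x_k)$ for all $k<N$, then $N\ge c\min\{m,\mu^{-1/2}\}$.*

*Proof.* In this proof, $d_k$, $q_k$ and $\Delta_k$ are formed with $\lambda=1/t_k$. Define

$$\beta_0=\tfrac53\mu,\qquad\beta_{k+1}=\beta_k+\tfrac4{15}\mu t_k .$$

*Motion of the blocks.* We claim that if $b_i>\beta_k$, then block $i$ of $x_k$ is positive, its residual is $\frac75\mu$, and its second coordinate is $\frac35(b_i-\beta_k)$.

This holds for $k=0$. From such a block, step $k$ increases the first coordinate by $\frac3{25}\mu t_k$ and changes the second to $\frac35(b_i-\beta_{k+1})_+$. If $b_i>\beta_{k+1}$, the displacement is a multiple of $(3,-4)$, which leaves the residual unchanged. This proves the claim.

If the second coordinate is instead cut off at zero, the same computation gives

$$(q_k)_i=\tfrac9{25}(\beta_{k+1}-b_i)\qquad\text{for }\ \beta_k<b_i\le\beta_{k+1}. \tag{5.3}$$

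*Accuracy requires $\beta_N\ge\frac32$.* Suppose $\beta_k<\frac32$. At least $m/4$ blocks have $b_i\ge\frac74$, and their second coordinates exceed $\frac3{20}$. By (4.5) and (5.2),

$$r(x_k)>\frac m4\cdot\frac\mu4\cdot\frac3{20}>\frac{\phi^*}{300}.$$

Hence $\beta_N\ge\frac32$, and in particular $N\ge1$.

*The cost of a long step.* Let $k<N$ with $\beta_k<\frac32$. Put

$$\bar\beta=\max\{\beta_k,1\},\qquad\omega_k=\min\{1,\beta_{k+1}-\bar\beta\}.$$

Suppose $\omega_k\ge4/m$. The interval $(\bar\beta,\bar\beta+\omega_k/2]$ lies in $(1,2]$ and contains at least $m\omega_k/4$ of the numbers $b_i$. Each of them satisfies $\beta_{k+1}-b_i\ge(\beta_{k+1}-\bar\beta)/2$. By (5.3),

$$\|q_k\|^2\ge\frac{81}{10^4}\,m\,\omega_k\,(\beta_{k+1}-\bar\beta)^2. \tag{5.4}$$

*Proof of (i).* By (5.2), both $y_k$ and $y_{k+1}$ have norm at most $\sqrt{6m\mu}$. Since $q_k=y_k-y_{k+1}$, we get $\|q_k\|^2\le24m\mu$. Together with (5.4), this shows that

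$$\omega_k\le\bar\omega:=\max\{4/m,\ 15\mu^{1/3}\}.$$

If $\bar\omega>\frac14$, both minima in the theorem are bounded by an absolute constant, and $N\ge1$ suffices. So assume $\bar\omega\le\frac14$.

The first $\beta_k$ that is at least $1$ is then at most $\frac54$. Each later step advances $\beta_k$ by at most $\bar\omega$ until $\frac32$ is reached. Thus $N\ge1/(4\bar\omega)$.

*Proof of (ii).* By (2.2), monotonicity means $\|q_k\|^2\le2|\Delta_k|$. By (2.1) and the Lipschitz continuity of $h$,

$$|\Delta_k|\le\frac{\|d_k\|^2}{t_k}+2\mu G\|d_k\|\le\frac{2\|d_k\|^2}{t_k}+t_k\mu^2G^2 .$$

Again by (2.1), the component of $d_k$ in the null space of $A$ has norm at most $t_k\mu G$. Since $AA^T=I$, this gives $\|d_k\|^2\le\|q_k\|^2+t_k^2\mu^2G^2$. Hence

$$\|q_k\|^2\le\frac4{t_k}\|q_k\|^2+6t_k\mu^2G^2 .$$

Here $G^2=2m$. For $t_k\ge8$ we conclude that

$$\|q_k\|^2\le24m\mu^2t_k=90m\mu(\beta_{k+1}-\beta_k).$$

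For $1\le\beta_k<\frac32$, comparison with (5.4) yields

$$\omega_k\le\max\{4/m,\ 106\sqrt\mu\}.$$

This bound is immediate when $t_k<8$. As in part (i), the steps with $1\le\beta_k<\frac32$ must advance $\beta_k$ by at least $\frac14$ in total, and each advances it by $\omega_k$. This proves (ii). □

Part (i) applies to SpaRSA without continuation, started at $x_0$, with any memory length and any rule for the trial steps. Rejected trials are not even counted. The requirement $\beta_N\ge\frac32$ also shows that arc methods with bounded steplengths need $\Omega(1/\mu)$ iterations, already for $m=1$.

### 5.3. The segment method on the same problem

**Theorem 5.2.** *There is a constant $C$, depending only on $\delta$, with the following property. For all $m\ge1$ and $\mu\le1/C$, Algorithm 2.1 with $M=1$, applied to (5.1), produces an accurate point within $C\log(m/\mu)$ iterations.*

*Proof.* By Lemma 2.1(iii) and the line search test,

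$$\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2\le2\alpha_kd_k^T(u_k-x^*)\le\frac{2\alpha_k|\Delta_k|}\mu\le\frac{2(r_k-r_{k+1})}{\delta\mu}.$$

Summing and using (5.2), we get $D(x_k)^2\le(25+6/\delta)m$.

While $x_k$ is not accurate, $r_k>m\mu/300$. Then (2.3) gives $|\Delta_k|\ge cm\mu$, with $c$ depending only on $\delta$. So at most $3/(\delta c)$ unit steps occur before an accurate point is reached.

Damped steps act on the blocks independently. Each block is an instance of (1.1) with $n=2$, $\sigma=1$ and $\theta=\frac35$, and its residual never exceeds $\sqrt{6m\mu}$ in absolute value.

Apply Lemma 4.1 to each block. After $O(\log(m/\mu))$ consecutive damped steps we have $\|q_k\|^2\le C_0m\mu^2$, with absolute constants. For $\mu\le c/C_0$ this is at most $|\Delta_k|$, so the next step is a unit step. □

Taking $m=\lceil\mu^{-1/2}\rceil$ in Theorems 5.1 and 5.2 gives the following iteration counts for (5.1).

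| Method | Iterations to relative error $1/300$ |
|---|---|
| Arc, bounded steplengths | $\Omega(\mu^{-1})$ |
| Arc, monotone, arbitrary steplengths | $\Omega(\mu^{-1/2})$ |
| Arc, any memory length, arbitrary steplengths | $\Omega(\mu^{-1/3})$ |
| Segment, monotone, $\lambda_k=\rho=\mu$ | $O(\log(1/\mu))$ |

## 6. Conclusions

Backtracking along the segment can be exponentially faster than backtracking along the arc. With $\lambda_k=\rho=\mu$, the rejected iterations of the framework in [7] solve the dual of a proximal point subproblem. From a starting point with objective value $O(\mu)$, a fixed relative accuracy then costs $O(\mu^{-1/2})$ iterations for any norm and $O(\log(1/\mu))$ iterations for the $\ell_1$ norm. On the problems (5.1) with $m=\lceil\mu^{-1/2}\rceil$, no arc method confined to the initial level set can match the logarithmic bound.

The results are theoretical. The constants in Section 4 involve $\theta(A,b)$ and a Hoffman constant, and they may be very large in high dimension. We have not determined the dependence on $\mu$ of the segment search with Barzilai–Borwein steps and $\rho=\frac12$.
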